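# Self-Dictionary Sparse Regression for Hyperspectral Unmixing: Tractability Begins at Four Times the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust self-dictionary multiple measurement vector (SD-MMV) problem asks for the fewest pixels whose convex hull comes within a tolerance $\delta$ of every pixel. Fu, Ma, Chan and Bioucas-Dias showed that, with pure pixels and a small noise level $\epsilon$, the tolerance $\delta=2\epsilon$ makes the optimal value equal to the number of endmembers $N$. We ask how large $\delta$ must be for an optimal solution to be computable in polynomial time. At high signal-to-noise ratio, and unless P = NP, the answer is exactly $4\epsilon$. We give an algorithm that is not told $N$ and selects $N$ pixels with residual at most $4\epsilon$. For every fixed ratio $\delta/\epsilon\in[2,4)$, it is NP-hard even to find a feasible set whose size is within any constant factor of $N$. This holds for exponentially small noise and a bounded condition number. At $\delta=2\epsilon$, finding an optimal solution remains NP-hard when the endmember matrix is exponentially close to the identity.

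## 1 Introduction

Self-dictionary methods for hyperspectral unmixing look for a few measured pixels that explain all the others [2], [3]. Under the pure pixel assumption, these pixels estimate the endmembers, and their number estimates the model order. The same task is known as near-separable non-negative matrix factorization (NMF).

Fu, Ma, Chan and Bioucas-Dias [1] studied a robust SD-MMV formulation in which every pixel must be fitted within a tolerance $\delta$. Their analysis of the formulation needs only $\delta\ge2\epsilon$, where $\epsilon$ bounds the noise. Their greedy algorithm, $\ell_\infty$ SD-SOMP, makes the same selections as the successive projection algorithm (SPA) [4]. It attains the tolerance $2\epsilon$ when no mixed pixel is nearly pure [1, Theorem 3]. When near-pure pixels are allowed, its guarantee needs $\delta\ge(1+\eta)\epsilon$, where $\eta=O(\kappa^2)$ and $\kappa$ measures the conditioning of the endmembers [1, Corollary 2].

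This leaves a question. Is the extra tolerance a weakness of greedy pursuit, or does every efficient algorithm need some of it? If so, how much?

The NMF guarantees known to us do not settle this.

- They bound the residual through the endmember error. That error is $O(\kappa^2\epsilon)$ for SPA [5] and $O(\kappa\epsilon)$ after preconditioning [6], and both bounds are tight [7].
- For $\ell_1$-normalized data with simplicial margin $\alpha$, Arora, Ge, Kannan and Moitra [8] obtain residual $10\epsilon/\alpha+7\epsilon$.
- The Hottopixx linear program attains $2\epsilon$, but only when near-pure pixels are excluded [9]. Its variants that admit such pixels have error $O(N\epsilon/\alpha)$ [10]–[12].

This paper determines the tolerance required. The contributions are as follows.

1. We give a polynomial-time algorithm that selects exactly $N$ pixels with residual at most $(4+26\epsilon/\sigma)\epsilon$, where $\sigma$ is the smallest singular value of the endmember matrix. It requires only $\epsilon<\sigma/32$. When $\epsilon$ is below a constant multiple of $\sigma/\kappa^2$, the residual is at most $4\epsilon$.

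2. We prove that the constant 4 is optimal unless P = NP. Below it, the SD-MMV problem has no constant-factor approximation algorithm, although its optimal value is easy to compute. We also show that the choice $\delta=2\epsilon$ made in [1] is hard even for essentially orthonormal endmembers.

Several ingredients come from earlier work. The screening stage of our algorithm adapts the robust-loner test of [8], with neighborhoods defined by mixing proportions instead of distances. The selection stage resembles the doubling argument for $k$-center [13]. The reduction uses the multi-prover agreement test of Feige [14]. Label Cover has been applied to sparse approximation with general dictionaries [15], and convex hull approximation has been studied for arbitrary point sets [16]. The difficulty here is that the hard instances must obey the pure pixel model with almost no noise.

## 2 Background

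### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $e_k$ is the $k$th unit vector. A probability vector has non-negative entries that sum to one. Unmarked norms and distances are Euclidean, and the distance to the empty set is $+\infty$. The columns of $X$ indexed by $\Lambda$ form $X_\Lambda$, and $\operatorname{conv}X_\Lambda$ is their convex hull. Inputs to algorithms are rational, and running time is measured in their bit length.

### 2.2 Problem Setup

The data matrix $X=[x[1],\dots,x[L]]$ follows the linear mixing model
$$x[n]=As[n]+v[n],\qquad n\in[L].$$
The matrix $A=[a_1,\dots,a_N]\in\mathbb R^{M\times N}$ has full column rank, and each abundance vector $s[n]$ is a probability vector.

**Assumption 1.** For each $k\in[N]$ there is a pure pixel index $p_k$, meaning that $s[p_k]=e_k$. Moreover, $\|v[n]\|\le\epsilon$ for all $n$, where $\epsilon>0$.

No gap between pure and mixed pixels is assumed. Throughout, we put
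$$\sigma=\sigma_{\min}(A),\qquad \kappa=\frac{\max_k\|a_k\|}{\sigma}\ge1,\qquad \nu=\frac{\epsilon}{\sigma}.$$

### 2.3 Robust Self-Dictionary MMV

The formulation of [1] minimizes the number of nonzero rows of a matrix $C$. Its columns $c_n$ must be probability vectors with $\|x[n]-Xc_n\|\le\delta$. In terms of the row support $\Lambda$, the problem reads
$$\min_{\Lambda\subseteq[L]}|\Lambda|\quad\text{s.t.}\quad \operatorname{res}(\Lambda):=\max_{n\in[L]}\operatorname{dist}(x[n],\operatorname{conv}X_\Lambda)\le\delta.\tag{1}$$
The squared distance from a point to a convex hull is the value of a fully constrained least squares (FCLS) problem. It can be computed exactly in polynomial time [17].

**Fact 1** ([1, Lemmas 1–2 and Corollary 1]). *Under Assumption 1, $\operatorname{res}(\{p_1,\dots,p_N\})\le2\epsilon$. If*
$$2\epsilon\le\delta<\sigma/2-2\epsilon,\tag{2}$$
*then Problem (1) has optimal value $N$. Every optimal set can then be listed as $n_1,\dots,n_N$ so that $\|a_k-x[n_k]\|\le2(\delta+2\epsilon)\kappa+\epsilon$ for all $k$.*

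We study the task of finding an optimal set from $(X,\epsilon,\delta)$, under the promise that Assumption 1 and (2) hold.

## 3 A Polynomial-Time Algorithm at Tolerance $4\epsilon$

The algorithm first groups the nearly pure pixels by endmember. For this purpose, define
$$D_j=\{i\in[L]:\ \operatorname{dist}(2x[i]-x[j],\operatorname{conv}X)\le4\epsilon\}.\tag{3}$$
These are the pixels that can be fitted within $2\epsilon$ by a mixture that puts at least half its weight on pixel $j$. Pixel $j$ is retained if the pixels outside $D_j$ cannot fit it. From each group, the algorithm then takes the pixel that best explains the rest of that group.

> **Algorithm 1: Minimax pixel selection**
>
> **Input:** $X$ and $\epsilon$.
>
> 1. Compute $D_j$ for every $j\in[L]$.
> 2. Set $\Gamma=\{j:\operatorname{dist}(x[j],\operatorname{conv}X_{[L]\setminus D_j})>2\epsilon\}$.
> 3. Join $i,j\in\Gamma$ if $i\in D_j$ or $j\in D_i$. Let $\Gamma_1,\dots,\Gamma_{\hat N}$ be the connected components.
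> 4. For each $k$ and each $j\in\Gamma_k$, set
> $$H_k(j)=\operatorname{conv}X_{\{j\}\cup(\Gamma\setminus\Gamma_k)},\qquad \rho_k(j)=\max_{i\in\Gamma_k}\operatorname{dist}(x[i],H_k(j)).$$
> 5. For each $k$, choose $\hat n_k\in\arg\min_{j\in\Gamma_k}\rho_k(j)$.
>
> **Output:** $\hat\Lambda=\{\hat n_1,\dots,\hat n_{\hat N}\}$.

The algorithm solves at most $2L^2+L$ FCLS problems. Its analysis rests on two lemmas. The first describes the groups.

**Lemma 1.** *Suppose that Assumption 1 holds and $\nu<1/32$. Then $\hat N=N$. The components can be numbered so that $p_k\in\Gamma_k$ and $s_k[j]\ge1-8\nu$ for all $j\in\Gamma_k$.*

The proof is in Appendix A. By Fact 1, the pure pixel has $\rho_k(p_k)\le2\epsilon$, so the selected pixel has $\rho_k(\hat n_k)\le2\epsilon$ too. The pure pixel is itself one of the pixels being fitted. Hence $a_k$ lies within $3\epsilon$ of $H_k(\hat n_k)$. The second lemma, proved in Appendix B, shows that this estimate always has some slack.

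**Lemma 2.** *In the setting of Lemma 1, let $\gamma=1/(900\kappa^2)$. Then*
$$\operatorname{dist}(a_k,H_k(\hat n_k))\le(3-\gamma)\epsilon\qquad\text{for all }k\in[N].$$

The hull $H_k(\hat n_k)$ still uses pixels that were not selected. Appendix C shows that removing them costs only a second-order term, which gives the following result.

**Theorem 1.** *Suppose that Assumption 1 holds and $\epsilon<\sigma/32$. Then Algorithm 1 returns exactly $N$ pixels, and*
$$\operatorname{res}(\hat\Lambda)\le\Big(4-\frac1{900\kappa^2}+\frac{26\epsilon}{\sigma}\Big)\epsilon.\tag{4}$$
*In particular, if*
$$\epsilon\le\frac{\sigma}{23400\,\kappa^2},\tag{5}$$
*then $\hat\Lambda$ is an optimal solution of Problem (1) for every $\delta\in[4\epsilon,\ \sigma/2-2\epsilon)$.*

The noise conditions for greedy pursuit in [1], [5] have order $\sigma/(\sqrt N\kappa^2)$. Condition (5) is therefore no more restrictive, up to a constant. Even without (5), the residual is below $5\epsilon$ whenever $\epsilon<\sigma/32$.

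**Remark 1.** No stopping rule gives $\ell_\infty$ SD-SOMP such a guarantee. For $K\ge1$ and $\epsilon\le1/K$, take the three pixels
$$a_1=(K,1),\qquad a_2=(K,-1),\qquad (K+\epsilon,\ 1-K\epsilon).$$
Assumption 1 holds, and $\kappa\le K$. The third pixel has the largest norm, so it is selected first. Comparing second coordinates shows that each pair containing it has residual at least $K\epsilon\ge\kappa\epsilon$.

## 4 Hardness Below Tolerance $4\epsilon$

### 4.1 The Constant Four Is Optimal

The bound $4\epsilon$ has three sources. Measured along a fixed direction:

- a mixed pixel can lie $\epsilon$ above the endmember simplex;
- the simplex can lie $\epsilon$ above its pure pixels;
- a near-pure pixel can lie a further $2\epsilon$ below a pure pixel and still look equally good within its group.

The mixed pixels carry information that could remove the last loss. The next theorem shows that using this information is intractable.

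**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Fix a rational $\tau\in[2,4)$ and an integer $t\ge1$. Unless P = NP, no polynomial-time algorithm, given $(X,\epsilon,N)$, finds a set $\Lambda$ with*
$$|\Lambda|\le tN\qquad\text{and}\qquad\operatorname{res}(\Lambda)\le\tau\epsilon\tag{6}$$
*on all instances that satisfy Assumption 1 with*
$$\epsilon\le2^{-L}\sigma,\qquad\kappa\le\Big(\frac{4t}{4-\tau}\Big)^{C_0}.$$
*If the restriction on $\kappa$ is dropped, the same holds with $t=2^{(\log N)^\theta}$ for any fixed $\theta\in(0,1)$, unless NP has quasi-polynomial-time algorithms.*

The proof is in Appendix D. It encodes the labels of a variable as the candidate pure pixels of an endmember, and it encodes constraints as mixed pixels. Combining Theorems 1 and 2 answers our question.

**Corollary 1.** *Assume P $\ne$ NP, and fix a rational $\tau\ge2$. Consider Problem (1) with $\delta=\tau\epsilon$, on instances that satisfy Assumption 1, (2) and (5). An optimal solution can be found in polynomial time if and only if $\tau\ge4$. For $\tau<4$, no constant-factor approximate solution can be found in polynomial time.*

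Indeed, the instances in Theorem 2 satisfy (2) and (5) once $L$ exceeds a constant. Smaller instances can be solved by enumeration.

**Remark 2.** The two theorems also describe the effect of conditioning. Restrict attention to $\kappa\le\kappa_0$ and sufficiently small $\epsilon/\sigma$. Every ratio $\tau>4-1/(900\kappa_0^2)$ is then tractable, and every ratio $2\le\tau\le4-4\kappa_0^{-1/C_0}$ is hard. The threshold thus approaches 4 at a polynomial rate in $\kappa_0$. We do not determine the exponent.

**Remark 3.** The constant 4 is not special to the Euclidean norm. Appendix D bounds the noise from above in $\ell_1$ and the residual from below in $\ell_\infty$. Appendices A and C hold in any norm with $\gamma=0$, once $\sigma$ is replaced by $\min_{s\ne0}\|As\|/\|s\|_\infty$. In $\ell_1$ and $\ell_\infty$ the subproblems are linear programs. In these norms too, every $\tau>4$ is tractable at small noise and every $\tau\in[2,4)$ is hard.

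**Remark 4.** The hard instances can be made non-negative by a common translation of the pixels and endmembers that leaves the $o$-coordinates of Appendix D unchanged. Only the bound on $\kappa$ is affected.

### 4.2 Nearly Orthonormal Endmembers

One might hope that $\delta=2\epsilon$ becomes tractable for sufficiently well-conditioned endmembers. The next result rules this out.

**Theorem 3.** *Fix a rational $\tau\in[2,\,2.05]$. Under Assumption 1, finding an optimal solution of Problem (1) with $\delta=\tau\epsilon$ is NP-hard, even when*
$$M=N,\qquad A\ge0,\qquad\|A-I\|_2\le2^{-L},\qquad\epsilon\le2^{-L}.$$

The proof is a direct reduction from graph coloring and is given in Appendix E. It follows that the exclusion of near-pure pixels in [1, Theorem 3] is not a defect of greedy pursuit. Without it, no polynomial-time method reaches the tolerance $2\epsilon$, unless P = NP.

## 5 Conclusion

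At small noise, the robust SD-MMV problem identifies the model order at tolerance $2\epsilon$, but it becomes efficiently solvable only at $4\epsilon$. There it passes from having no constant-factor approximation to being exactly solvable.

The lower bounds are worst-case statements with growing $N$. They concern meeting the fitting constraint, and they do not prevent approximate recovery of the endmembers. Algorithm 1 costs much more than greedy pursuit, and we have not evaluated it numerically. It would be useful to know whether residual $4\epsilon$ can be reached in time nearly linear in $L$.

## Appendix

In Appendices A–C, let $S=[s[1],\dots,s[L]]$ and $P=[x[p_1],\dots,x[p_N]]$. We use
$$x[i]-Ps[i]=v[i]-\sum_l s_l[i]\,v[p_l],\qquad\|x[i]-Ps[i]\|\le2\epsilon.\tag{7}$$

### A. Proof of Lemma 1

For probability vectors $c,c'\in\mathbb R^L$ and any $k$,
$$\sigma\,|(Sc)_k-(Sc')_k|\le\|AS(c-c')\|\le\|Xc-Xc'\|+2\epsilon.\tag{8}$$
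If $i\in D_j$, then $x[i]$ is within $2\epsilon$ of $(x[j]+Xc)/2$ for some probability vector $c$. Hence (8) gives, for every $k$,
$$\tfrac12s_k[j]-4\nu\ \le\ s_k[i]\ \le\ \tfrac12(s_k[j]+1)+4\nu.\tag{9}$$

*Step 1: Each $p_k$ belongs to $\Gamma$.* If $s_k[i]\ge1/2$, then $2s[i]-e_k$ is a probability vector. By (7),
$$\|2x[i]-x[p_k]-P(2s[i]-e_k)\|=2\|x[i]-Ps[i]\|\le4\epsilon,$$
so $i\in D_{p_k}$. Thus every pixel outside $D_{p_k}$ has $k$th abundance below $1/2$. By (8), the convex hull of these pixels is at distance at least $\sigma/2-2\epsilon>2\epsilon$ from $x[p_k]$.

*Step 2: Every $j\in\Gamma$ is nearly pure.* The set $D_j$ contains some $p_k$, since otherwise (7) would exclude $j$ from $\Gamma$. The upper bound in (9), with $i=p_k$, gives $s_k[j]\ge1-8\nu>3/4$. At most one $k$ satisfies this inequality; call it the type of $j$. The index $j$ is equal or adjacent to $p_k$, which also has type $k$. So the indices of type $k$ form a connected set.

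*Step 3: Different types are not adjacent.* Let $j$ have type $k$, and let $i\in\Gamma\cap D_j$. The lower bound in (9) gives $s_k[i]\ge1/2-8\nu>8\nu$. An index of any other type has $k$th abundance at most $8\nu$. Thus $i$ has type $k$, and the components are exactly the $N$ types. ∎

### B. Proof of Lemma 2

Fix $k$. Write $p=p_k$ and $b=\hat n_k$, and omit the subscript on $H_k$ and $\rho_k$. By Lemma 1, $H(p)$ contains $\operatorname{conv}P$. Hence (7) gives
$$\rho(b)\le\rho(p)\le2\epsilon.\tag{10}$$
Put $w=(a_k-x[p])/\epsilon=-v[p]/\epsilon$, so that $\|w\|\le1$. Suppose, for a contradiction, that $\operatorname{dist}(a_k,H(b))>(3-\gamma)\epsilon$.

*Step 1: A separating direction for $H(b)$.* There is a unit vector $u$ with $u^T(a_k-y)>(3-\gamma)\epsilon$ for all $y\in H(b)$. By (10),
$$u^T(a_k-x[i])>(1-\gamma)\epsilon\qquad\text{for all }i\in\Gamma_k.$$
Taking $i=p$ gives $u^Tw>1-\gamma$, and hence $\|u-w\|^2<2\gamma$. Since $u^T(a_k-x[p])\le\epsilon$, we also obtain
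$$u^T(x[i]-x[p])<\gamma\epsilon\qquad\text{for all }i\in\Gamma_k.\tag{11}$$

*Step 2: A separating direction for $H(p)$.* We have
$$\rho(p)\ge\rho(b)\ge\operatorname{dist}(x[p],H(b))>(2-\gamma)\epsilon.$$
So there are an index $i\in\Gamma_k$ and a unit vector $u'$ with
$$u'^T(x[i]-y)>(2-\gamma)\epsilon\qquad\text{for all }y\in H(p).\tag{12}$$
Take $y=Ps[i]$ and use (7). After division by $\epsilon$, this gives
$$2-\gamma<1+(1-s_k[i])+s_k[i]\,u'^Tw.$$
Thus $s_k[i](1-u'^Tw)<\gamma$. Since $s_k[i]>3/4$, we get $\|u'-w\|^2<8\gamma/3$. Together with Step 1,
$$\|u'-u\|<\big(\sqrt2+\sqrt{8/3}\big)\sqrt\gamma<\frac{3.1}{30\kappa}.$$

*Step 3: The two directions are incompatible.* Lemma 1 gives $\|s[i]-e_k\|_1\le16\nu$, so
$$\|x[i]-x[p]\|\le16\nu\kappa\sigma+2\epsilon\le18\kappa\epsilon.$$
Now take $y=x[p]$ in (12) and subtract (11):
$$(2-2\gamma)\epsilon<(u'-u)^T(x[i]-x[p])<1.86\,\epsilon.$$
This is impossible, because $\gamma\le1/900$. ∎

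### C. Proof of Theorem 1

Lemma 1 gives $|\hat\Lambda|=N$. Put $B=\operatorname{conv}X_{\hat\Lambda}$ and $E=\operatorname{res}(\hat\Lambda)$. By Lemma 2, for each $k$ we can write
$$a_k=(1-\lambda)x[\hat n_k]+\lambda y+z,$$
where $\lambda\in[0,1]$, $y\in\operatorname{conv}X_{\Gamma\setminus\Gamma_k}$ and $\|z\|\le(3-\gamma)\epsilon$. If $N=1$, take $\lambda=0$ and omit $y$.

Let $s'$ be the corresponding convex combination of abundance vectors. Lemma 1 gives $s'_k\le1-\lambda+8\nu\lambda$. Also $\|A(e_k-s')\|\le\|z\|+\epsilon\le4\epsilon$, so $1-s'_k\le4\nu$. Therefore
$$\lambda\le\bar\lambda:=\frac{4\nu}{1-8\nu}<1.$$

The function $\operatorname{dist}(\cdot,B)$ is convex. Hence $\operatorname{dist}(y,B)\le E$, and
$$\operatorname{dist}(a_k,B)\le(3-\gamma)\epsilon+\bar\lambda E\qquad\text{for all }k.$$
Every pixel is within $\epsilon$ of $\operatorname{conv}A$, so convexity also gives $E\le(4-\gamma)\epsilon+\bar\lambda E$. Solving for $E$ and using $1-12\nu>5/8$,
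$$E\le(4-\gamma)\Big(1+\frac{4\nu}{1-12\nu}\Big)\epsilon\le(4-\gamma+26\nu)\epsilon.$$
This is (4). Under (5) we have $26\nu\le\gamma$, so $E\le4\epsilon$. Optimality then follows from Fact 1. ∎

### D. Proof of Theorem 2

A Label Cover instance consists of a bipartite graph with sides $U$ and $V$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_\omega:\Sigma\to\Sigma'$ for every edge $\omega$. A labeling assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $V$. It satisfies $\omega$ if $\pi_\omega$ maps the left label to the right label. The value of the instance is the largest fraction of edges that one labeling satisfies.

**Fact 2** (PCP theorem [18] and parallel repetition [19], applied to the regular instances of [14]). *There is an absolute constant $c_0>0$ such that, for every integer $k\ge1$, a 3-CNF formula of size $n$ can be converted in time $n^{O(k)}$ into a Label Cover instance with these properties:*

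- *The graph is regular on each side.*
- *The degrees and alphabet sizes are at most $Q=7^k$.*
- *The value is 1 if the formula is satisfiable, and at most $\beta=2^{-c_0k}$ otherwise.*

*Step 1: Construction.* Let $r=\lceil10/(4-\tau)\rceil\ge5$. Take the smallest $k$ for which
$$\beta\le\frac1{128r^4t^2},\tag{13}$$
and put $R=4r^2Q$ and $m=8rtQ^{2r}$. We use four kinds of objects.

- A *slot* is a pair $q=(\xi,j)\in U\times[r]$. We call $j$ its layer.
- A *site* is a copy $i=(q,c)$ of a slot, where $c\in[m]$. Its slot is written $q(i)$.
- A *star* is an ordered tuple $T=(\omega_1,\dots,\omega_r)$ of edges with a common right endpoint, with repetitions allowed. If $\xi_j$ is the left endpoint of $\omega_j$, the slots of $T$ are $q_j=(\xi_j,j)$. They are distinct because their layers differ.
- A *test* is a pair $(T,c)$ with $T$ a star and $c\in[m]^r$. Its sites are $i_j=(q_j,c_j)$ for $j\in[r]$.

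Introduce distinct coordinate unit vectors $h$, $y_0$, $y_T$ for each star $T$, and $f_{q,\ell}$ for each slot $q$ and label $\ell\in\Sigma$. Define two indexed families of *generators*:
$$g_{q,\ell,\ell'}=R(f_{q,\ell}-f_{q,\ell'})-h\qquad(\ell\ne\ell'),$$
$$g_{T,\ell_1,\dots,\ell_r}=\frac Rr\sum_{j=1}^rf_{q_j,\ell_j}+R(y_T-y_0)-\frac hr\qquad\big(\pi_{\omega_1}(\ell_1)=\dots=\pi_{\omega_r}(\ell_r)\big).$$
Add a further coordinate $o_i$ for each site and $o_g$ for each generator. Let $N$ be the number of these $o$-coordinates.

There are $r|U|m$ sites and at most $|U|Q^r$ stars. The number of generators is at most $r|U|Q^2+|U|Q^{2r}\le r|U|m$. Therefore
$$N\le2r|U|m.\tag{14}$$

The data consist of label pixels, auxiliary pixels and test pixels, respectively:
$$\begin{aligned}
x_{i,\ell}&=o_i-2\zeta Rf_{q(i),\ell}&&\text{for each site }i\text{ and }\ell\in\Sigma,\\
x_g&=o_g+6r\,g&&\text{for each generator }g,\\
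x_{T,c}&=\frac1r\sum_{j=1}^ro_{i_j}+2\zeta R(y_T-y_0)+2\zeta\Big(1-\frac1r\Big)h&&\text{for each test }(T,c).
\end{aligned}$$
The number $L$ of pixels does not depend on $\zeta$. Set
$$\zeta=\frac{2^{-L}}{2rR},\qquad\epsilon=\Big(1+\frac1r\Big)\zeta.$$
For fixed $\tau$ and $t$, the construction takes polynomial time.

*Step 2: A satisfiable instance obeys the model.* Take a labeling that satisfies every edge. For a slot $q=(\xi,j)$, let $\ell^*(q)$ be the label of $\xi$. Define the endmembers
$$a_i=x_{i,\ell^*(q(i))}+\zeta h,\qquad a_g=x_g.$$
Their $o$-coordinates form an identity matrix, so $\sigma\ge1$ and $\epsilon\le2^{-L}\sigma$. Moreover,
$$\|a_i\|_1=1+2\zeta R+\zeta\le2,\qquad\|a_g\|_1\le1+6r(3R+1)\le24rR.$$
Thus $\kappa\le96r^3Q$. The choice of $k$ gives $Q=(rt)^{O(1)}$. Since $r\le12/(4-\tau)$ and $4t/(4-\tau)\ge2$, the stated bound on $\kappa$ follows for an absolute constant $C_0$.

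The pixels $x_{i,\ell^*(q(i))}$ and $x_g$ are pure, with noise $-\zeta h$ and $0$. Every other pixel has the form
$$x=\bar a+\zeta h+2\zeta g,\tag{15}$$
where $g$ is a generator and $\bar a$ is a convex combination of the site endmembers $a_i$. Direct substitution verifies (15) with the following choices.

- For $x_{i,\ell}$ with $q=q(i)$ and $\ell\ne\ell^*(q)$, take $\bar a=a_i$ and $g=g_{q,\ell^*(q),\ell}$.
- For $x_{T,c}$, take $\bar a=\frac1r\sum_ja_{i_j}$ and $g=g_{T,\ell^*(q_1),\dots,\ell^*(q_r)}$. This generator exists because all edges of $T$ are satisfied.

With $\lambda=\zeta/(3r)$, equation (15) becomes
$$x=(1-\lambda)\bar a+\lambda a_g+v,\qquad v=\zeta h+\lambda(\bar a-o_g).$$
Here $\|v\|_2\le\|v\|_1\le\zeta+3\lambda=\epsilon$. So Assumption 1 holds.

*Step 3: In an unsatisfiable instance, every small set fails a test.* Suppose that the value is at most $\beta$. Let $\Lambda$ be any set of at most $tN$ pixels. For each site $i$, let $\mathcal L_i$ be the list of labels $\ell$ for which $x_{i,\ell}$ is selected. We claim that some test $(T,c)$ has both of the following properties.

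(a) No selected test pixel has the same set of sites as $(T,c)$.

(b) The sets $\pi_{\omega_j}(\mathcal L_{i_j})$, $j\in[r]$, are pairwise disjoint.

Choose a test uniformly at random. By regularity, this amounts to choosing a uniform right vertex, $r$ independent uniform edges at that vertex, and independent uniform $c_1,\dots,c_r$. Each $i_j$ is then uniform among the $|U|m$ sites of layer $j$. We bound the probabilities of three bad events.

First, a prescribed set of sites determines $i_1$ and $c_2$, so it occurs with probability at most $1/(|U|m^2)$. By (14), property (a) fails with probability at most
$$\frac{tN}{|U|m^2}\le\frac{2rt}{m}\le\frac14.$$

Second, $\mathbb E\sum_j|\mathcal L_{i_j}|\le tN/(|U|m)\le2rt$. By Markov's inequality, some list of the test has more than $8rt$ labels with probability at most $1/4$.

Third, fix $j\ne j'$. Let $\mu$ be the probability that $\mathcal L_{i_j}$ and $\mathcal L_{i_{j'}}$ both have at most $8rt$ labels and that their projections intersect. Form a random labeling as follows, making all choices independently and using an arbitrary label when a list is empty.

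- For $\xi\in U$, choose a uniform copy of the slot $(\xi,j)$. Assign to $\xi$ a uniform label from the list of that site.
- For a right vertex, choose a uniform incident edge $\omega'$, with left endpoint $\xi'$. Choose a uniform copy of $(\xi',j')$ and a uniform label $\ell'$ from its list. Assign $\pi_{\omega'}(\ell')$ to the right vertex.

Now take a uniform edge $\omega$. The edges $\omega,\omega'$ and the two sites consulted at the endpoints of $\omega$ have the same joint law as positions $j,j'$ of a random test. So $\omega$ is satisfied with probability at least $\mu/(8rt)^2$, which forces $\mu\le(8rt)^2\beta$. Summing over pairs and using (13), the total probability is at most $32r^4t^2\beta\le1/4$.

The three bounds add up to at most $3/4$. Any test that avoids the three events satisfies (a) and (b).

*Step 4: That test pixel has a large residual.* Fix a test $(T,c)$ with (a) and (b), and define
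$$u=h+\frac1R\Big(y_0+y_T+\sum_{j=1}^r\sum_{\ell\in\mathcal L_{i_j}}f_{q_j,\ell}\Big)+4r\zeta\sum_{j=1}^ro_{i_j}.$$
The choices of $R$ and $\zeta$ give
$$\|u\|_1\le1+\frac{2+rQ}{R}+4r^2\zeta\le1+\frac1r.$$

Every generator satisfies $u^Tg\le0$:

- For the first family, $u^Tg\le1-0-1=0$.
- For a star $T'\ne T$, we have $u^Tg_{T',\ell_1,\dots,\ell_r}\le1-1-1/r<0$.
- For the star $T$, the labels $\ell_1,\dots,\ell_r$ have a common projection. By (b), at most one $j$ has $\ell_j\in\mathcal L_{i_j}$. Hence $u^Tg\le1/r+0-1/r=0$.

Every selected pixel $x$ therefore satisfies $u^Tx\le4r\zeta-2\zeta$:

- Selected label pixels at the sites $i_1,\dots,i_r$ attain this value exactly.
- Label pixels at other sites, and all auxiliary pixels, have $u^Tx\le0$.
- By (a), a selected test pixel shares at most $r-1$ sites with $(T,c)$. Its value is at most $4(r-1)\zeta+2\zeta=4r\zeta-2\zeta$.

On the other hand, $u^Tx_{T,c}=4r\zeta+2\zeta(1-1/r)$. For every $y\in\operatorname{conv}X_\Lambda$, Hölder's inequality now gives
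$$\|x_{T,c}-y\|_2\ge\|x_{T,c}-y\|_\infty\ge\frac{(4-2/r)\zeta}{1+1/r}=\frac{4-2/r}{(1+1/r)^2}\,\epsilon>\Big(4-\frac{10}r\Big)\epsilon\ge\tau\epsilon.$$
The strict inequality uses $(1+1/r)^{-2}\ge1-2/r$. Thus no set satisfies (6).

*Step 5: Conclusion.* Suppose that an algorithm as in the theorem exists. Run it on the constructed input, stopping at its polynomial time bound, and check (6) by FCLS. By Step 2, the check succeeds if the formula is satisfiable. By Step 4, it fails otherwise. Hence P = NP.

For the last assertion, fix an integer $b$ with $b>\theta(b+1)$. Use the same construction with
$$k=\lceil(\log n)^b\rceil,\qquad t=\big\lfloor2^{c_0k/2}/(12r^2)\big\rfloor.$$
Condition (13) holds, and the construction takes time $n^{O(k)}$, which is quasi-polynomial. We have $\log N=O((\log n)^{b+1})$ and $\log t=\Omega((\log n)^b)$. So $t\ge2^{(\log N)^\theta}$ for large $n$, and the same check decides satisfiability in quasi-polynomial time. ∎

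### E. Proof of Theorem 3

We reduce from graph 3-colorability. Take a coordinate unit vector $o_i$ for each vertex $i$, and three more, $f_1,f_2,f_3$. Let $N=M$ be the number of coordinates. The pixels are $f_1,f_2,f_3$ together with
$$x_{i,\ell}=o_i+15\zeta f_\ell,\qquad x_{ij,\ell}=\frac{1+6\zeta}{2}(o_i+o_j)-5.5\,\zeta f_\ell,$$
for all vertices $i$, edges $\{i,j\}$ and colors $\ell\in[3]$. Set $\zeta=2^{-L}/(200N)$ and $\epsilon=10\zeta$.

*Step 1: A proper coloring gives an instance of the model.* Let $\chi$ be a proper coloring. Take as endmembers $f_1,f_2,f_3$ and
$$a_i=(1+6\zeta)o_i+7\zeta f_{\chi(i)}.$$
Then $A\ge0$ and $\|A-I\|_2\le10\zeta\sqrt N\le2^{-L}$. The pixels $f_\ell$ are pure and noiseless. The pixel $x_{i,\chi(i)}$ is pure, with noise $\zeta(8f_{\chi(i)}-6o_i)$ of norm $\epsilon$.

For $\ell\ne\chi(i)$,
$$x_{i,\ell}-(1-10\zeta)a_i-10\zeta f_\ell=\zeta(4o_i+5f_\ell-7f_{\chi(i)})+10\zeta(a_i-o_i).$$
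This vector has norm at most $(\sqrt{90}+100\zeta)\zeta\le\epsilon$. For an edge pixel,
$$x_{ij,\ell}-\tfrac12(a_i+a_j)=-\zeta\,(5.5f_\ell+3.5f_{\chi(i)}+3.5f_{\chi(j)}).$$
Since $\chi(i)\ne\chi(j)$, its norm is at most $\zeta\sqrt{9^2+3.5^2}<\epsilon$. So Assumption 1 holds, and the optimal value is $N$ by Fact 1.

*Step 2: A feasible set of size at most $N$ gives a proper coloring.* Suppose that $|\Lambda|\le N$ and $\operatorname{res}(\Lambda)\le2.05\epsilon$.

Consider the $N$ disjoint groups $\{f_\ell\}$ and $\{x_{i,1},x_{i,2},x_{i,3}\}$. The coordinate belonging to a group equals 1 on that group and is at most $1/2+3\zeta$ on every other pixel. Since $1/2-3\zeta>2.05\epsilon$, the set $\Lambda$ meets every group. It therefore contains exactly one pixel from each group and no edge pixel. Color vertex $i$ with the color $\ell$ for which $x_{i,\ell}$ is selected.

Suppose that both ends of an edge $\{i,j\}$ receive color $\ell$. Put $u=15\zeta(o_i+o_j)-f_\ell$. Every selected pixel has $u^Tx\le0$, whereas
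$$u^Tx_{ij,\ell}=20.5\zeta+90\zeta^2>20.5\zeta(1+4\zeta),\qquad\|u\|\le1+225\zeta^2\le1+4\zeta.$$
Thus $\operatorname{res}(\Lambda)>20.5\zeta=2.05\epsilon$, a contradiction.

A polynomial-time solver for the stated instances would therefore find a proper 3-coloring of every 3-colorable graph. ∎
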